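# Tight Generalization Bounds for Multiple-Instance Learning over Arbitrary Hypothesis Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a bounded hypothesis set has Rademacher complexity at most $\sqrt{d/m}$ on every $m$ points. We prove that maximizing its hypotheses over bags of $q$ points gives Rademacher complexity $O\big(\sqrt{d\min\{q,L\ln q\}/n}\big)$ on $n$ bags, where $L=\ln(en/(d\ln q))$. A lower bound against all learning algorithms matches this up to a constant whenever $q\ge L^{1.01}$. In particular, the dependence on $L$ cannot be removed.

## 1 Introduction

In multiple-instance learning, labels are attached to bags of instances, and a bag is scored by its best instance. The model was introduced for drug discovery [DLL97], where a molecule is active if one of its shapes is. The same operation appears in max pooling, in multiclass margins, and in robust losses over a finite set of perturbations. In each case, one wants to know how much additional data the maximum costs.

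Formally, let $\mathcal F\subseteq[-1,1]^{\mathcal Z}$. Its worst-case Rademacher complexity is
$$\mathfrak R_m(\mathcal F)=\sup_{z_1,\dots,z_m\in\mathcal Z}\ \mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(z_i),$$
where the $\sigma_i$ are independent uniform signs and points may repeat. We say that $\mathcal F$ has *complexity at most $d$* if $\mathfrak R_m(\mathcal F)\le\sqrt{d/m}$ for all $m$. Examples include VC classes, voting classifiers and norm-bounded networks. For bags of size $q$, the pooled class is
$$\mathcal F_q=\Big\{(z_1,\dots,z_q)\mapsto\max_{a\in[q]}f(z_a)\ \Big|\ f\in\mathcal F\Big\}.$$

Sabato and Tishby [ST12] analyzed $\mathcal F_q$ for general $\mathcal F$ and showed that
$$\mathfrak R_n(\mathcal F_q)\le c\,\ln(n)\ln(qn)\sqrt{d/n}. \tag{1}$$
Their argument uses $\ell_\infty$ covers. The covering bound of [RV06], which Foster and Rakhlin [FR19] use for vector contraction, improves this for every $\eta>0$ to
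$$\mathfrak R_n(\mathcal F_q)\le c_\eta\ln(n)\ln^{1/2+\eta}(qn)\sqrt{d/n}. \tag{2}$$
Maurer's contraction inequality [Mau16] avoids logarithms, but is polynomial in the bag size:
$$\mathfrak R_n(\mathcal F_q)\le c\sqrt{dq/n}. \tag{3}$$
The lower bounds we are aware of have order $\sqrt{d\ln(q)/n}$ [ST12, VSS22]. They leave open whether this rate holds for every hypothesis set and, if it does not, how much of the additional factor in (2) is necessary.

### Our Contribution

We answer both questions. Throughout, $q\ge2$, $d\ge1$ and $n\ge d\ln q$ are integers, and
$$L=\ln\frac{en}{d\ln q}.$$

**Theorem 1.** There is a constant $c>0$ such that every $\mathcal F\subseteq[-1,1]^{\mathcal Z}$ of complexity at most $d$ satisfies
$$\mathfrak R_n(\mathcal F_q)\le c\sqrt{\frac{d\min\{q,\ L\ln q\}}{n}}.$$

**Theorem 2.** For every $\gamma\in(0,1)$ there is a constant $c_\gamma>0$ with the following property. For all $d,q,n$ as above, there is a finite $\mathcal F\subseteq[0,1]^{\mathcal Z}$ of complexity at most $d$ such that every algorithm, given $n$ i.i.d. labeled bags, has for some distribution an expected excess absolute loss over $\mathcal F_q$ of at least
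$$c_\gamma\sqrt{\frac{d\min\{q^{1-\gamma},\ L\ln q\}}{n}}.$$

By symmetrization and scalar contraction, empirical risk minimization has expected excess loss at most $2\mathfrak R_n(\mathcal F_q)$. The two theorems therefore determine both the worst-case Rademacher complexity and the worst-case minimax risk when $q\ge L^{1.01}$. Any fixed exponent above $1$ would do.

In terms of sample complexity, excess loss $\varepsilon$ on single instances takes $O(d/\varepsilon^2)$ samples. For small $\varepsilon$ and bags of size $q\ge\ln^2(1/\varepsilon)$, the worst case is
$$\Theta\!\left(\frac{d\,\ln(q)\ln(1/\varepsilon)}{\varepsilon^2}\right).$$
For $q<L^{1.01}$, our bounds can differ by an arbitrarily small power of $q$, and we do not close that gap. They do show that the exponent of $q$ in (3) is optimal among bounds with no extra dependence on $n$.

Section 2 outlines the arguments. Section 3 proves Theorem 1 from statements established in Sections 5–7, and Section 8 proves Theorem 2.

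### Other Related Work

Covering arguments like those behind (1) are used for multiclass learning [LDZK19], robust learning [AKM22] and convolutional networks [VSS22]. The fat-shattering dimension of maxima is studied in [AK24]. Particular classes can avoid the factor $L$, including VC classes [ST12] and the losses of Euclidean $k$-means [Opt27]. Theorem 2 shows that such results need more than a bound on Rademacher complexity.

Our proof uses several known techniques. Discretization by random sampling appears in [SFBL98], and Larsen and Schalburg [LS25a, LS25b] bound the error of such a discretization by a Rademacher complexity. Chaining with mutual information is from [AAV18]. The comparison with a posterior sample is standard in the analysis of Thompson sampling [RVR16], and our use of entropy as a budget resembles correlation rounding [RT12]. Lemma 3 is a rate-distortion form of the majorizing measure theorem [Liu25]. We include a short proof along the lines of the Bayesian argument of [Zad26].

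## 2 Proof Overview

This section is informal and suppresses constants.

#### Proof of [ST12]

The earlier proof describes $f$ on all $qn$ instances to accuracy $2^{-j}$ and sums over about $\ln n$ scales. Every scale is charged the full complexity of $\mathcal F$ and the full cost of locating instances.

#### Random Discretization by Sampling

We let $f$ be the random hypothesis that best fits the signs, and reveal information about it in rounds. Call a maximizing instance of a bag its *witness*. Suppose we reveal the witnesses of $t$ random bags and draw $f'$ from the posterior. On the revealed instances, $f'$ scores as well as $f$ in expectation. The complexity bound for $\mathcal F$ transfers this to the remaining witnesses with error $\sqrt{d/t}$. No union bound over instances is needed.

#### Our Key Improvements

A witness has entropy at most $\ln q$, and all rounds share this budget. If round $j$ gains $g_j$ nats about a typical witness, we aim to charge it only $\sqrt{dg_j/n}$. Cauchy–Schwarz over $L$ rounds then gives Theorem 1.

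There are two obstacles. First, a sampled witness carries information that becomes useful only at much finer scales. We remove it by sampling repeatedly, each time from the posterior given a larger sample.

Second, bags whose posterior barely moves must not be charged in every round. For these bags we store an old posterior and approximate the maximum by an average of its top values. The longer a posterior is stored, the more selective this average becomes. Replacing it then requires more information, which pays for identifying the bags where that happens.

#### The Lower Bound

We use one group of bags for each scale. An instance is a guess of a short certificate, and it has value zero unless the guess is right. The maximum ignores certificates, so the pooled class fits noise at all scales at once. Certificates encode the coarser scales with error-correcting codes. On any fixed set of instances, fitting noise at one scale therefore invalidates most guesses at finer scales.

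## 3 Main Proof

We write $c$ for absolute constants that may change from line to line.

### 3.1 Preliminaries

#### Statement Reduction

Fix $n$ bags and write $f(i,a)$ for the value of $f$ on instance $a$ of bag $i$. For each sign vector $\sigma$, choose a hypothesis arbitrarily close to the supremum in the Rademacher average of $\mathcal F_q$. We may replace $\mathcal F$ by this finite set. From now on, $f$ is the random hypothesis chosen for $\sigma$. Define
$$\phi_i=\max_af(i,a),\qquad a_i=\text{the smallest maximizer},\qquad r_i(a)=\phi_i-f(i,a)\ge0.$$
For a random vector $v\in\mathbb R^n$, let $\langle v\rangle=\frac1n\sum_i\mathbb Ev_i$ and $\|v\|=\langle v^2\rangle^{1/2}$. Operations on vectors are coordinatewise. We must bound $\langle\sigma\phi\rangle$.

For points $z_l$, reals $t_l$ and independent standard Gaussians $g_l$,
$$\mathbb E\sup_{h\in\mathcal F}\sum_lt_lg_lh(z_l)\le\Big(d\sum_lt_l^2\Big)^{1/2}. \tag{4}$$
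To see this, repeat $z_l$ exactly $\lfloor mt_l^2\rfloor$ times and apply the central limit theorem as $m\to\infty$. By Jensen's inequality, (4) also holds for uniform signs at the price of a factor $2$.

Since $|\max_ax_a-\max_ax'_a|\le\|x-x'\|_2$, the Sudakov–Fernique inequality and (4) give (3). We may therefore assume $q>L\ln q$. Set
$$M=\ln q,\qquad N_j=4^jdM,\qquad\lambda_j=\sqrt{d/N_j},$$
and let $J\ge1$ be the smallest integer with $N_J\ge n$. Then $J\le L$ and $1+\log_2(J+1)\le cM$. It remains to prove
$$\langle\sigma\phi\rangle\le c\sqrt{dJM/n}. \tag{5}$$

#### Splitting into Smaller Tasks

A *transcript* $T$ is a random variable generated from $f$ and independent randomness. An *observation* $W$ is generated from $(f,T)$ and fresh randomness, and extends the transcript to $(T,W)$. Its *cost* is the mutual information $I(f;W\mid T)$, and its *gain* is $\frac1n\sum_iI(a_i;W\mid T)$. Costs of successive observations add, and so do gains.

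Let $\Gamma_T(N)\le M$ be the supremum of the gain over observations of cost at most $N$, and put
$$\beta_T(N)=\sum_{l\ge0}2^{-l}\sqrt{\Gamma_T(4^{l+1}N)}.$$
We use two facts about an extension $T'$ of $T$.

- **(O1)** An observation defined for $T$ costs no more if it is made after $T'$. Indeed, $I(f;W\mid T')\le I(f,T';W\mid T)=I(f;W\mid T)$.
- **(O2)** If the extension costs at most $12N$, then $\beta_{T'}(N)\le\beta_T(4N)\le2\beta_T(N)$. This follows from $\Gamma_{T'}(N')\le\Gamma_T(N'+12N)$.

The first lemma estimates $f$ on known instances.

**Lemma 3.** Let $\nu$ be a measure on $[n]\times[q]$ determined by $T$, with bounded total mass $|\nu|$. There are observations $W_N$ of cost at most $N$, one for each $N>0$, whose errors
$$D(N)^2=\mathbb E\sum_z\nu(z)\operatorname{Var}(f(z)\mid T,W_N)$$
satisfy, for every $N>0$,
$$\sum_{j\ge0}\sqrt{4^jN}\,D(4^jN)\le3\sqrt{d\,\mathbb E|\nu|}.$$

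The second lemma samples witnesses where a given approximation of $\phi$ is too low.

**Lemma 4.** Let $\psi_i\le\phi_i$ be bounded functions of $(f,T)$, and let $\Lambda_i>0$ and $h_i\in[0,1]$ be determined by $T$. Define
$$\xi=\phi-\psi,\qquad k=\lfloor\xi/\Lambda\rfloor\mathbf 1_{h>0},\qquad w=k\Lambda,$$
$$y=\|(\psi-\mathbb E[\psi\mid T])\mathbf 1_{h>0}\|,\qquad\chi=\big\langle h+\mathbf 1_{k\ge1}(\ln(1/h)+2k)\big\rangle.$$
For every $N>0$ there is an observation $U$ of cost at most $N$ with the following property. Let primes refer to a conditionally independent copy $f'$ of $f$ given $(T,U)$, and let
$$\Delta_i=(w_i-w_i')(\xi_i-\xi_i')+w_i\,r_i'(a_i).$$
Then
$$\langle\Delta\rangle\le c\|w\|\Big(y+\sqrt{d/N}\,\big(\sqrt\chi+\beta_T(N)\big)\Big).$$

Both terms of $\Delta_i$ are nonnegative. Moreover, when $h_i>0$,
$$\xi_i\ge4\Lambda_i\ \text{ and }\ \xi_i'\le\xi_i/2\quad\Longrightarrow\quad(w_i-w_i')(\xi_i-\xi_i')\ge\xi_i^2/8. \tag{6}$$

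The third lemma finds nearly maximizing instances on a known set of bags.

**Lemma 5.** Let $R\subseteq[n]$ be determined by $T$, and let $p=\langle\mathbf 1_R\rangle$. For every $N>0$ there are an observation $W$ of cost at most $N$ and indices $b_i\in[q]$ determined by $(T,W)$ such that
$$\|r(b)\mathbf 1_R\|\le c\sqrt{d/N}\,\big(\sqrt p+\beta_T(N)\big).$$

### 3.2 Proof

We build transcripts $T_0,T_1,\dots$, where $T_0$ is empty. At the start of round $j$, each bag has an *age* $\ell_i$, an *anchor* distribution $\alpha_i$ on $[q]$, and a *candidate* $b_i\in[q]$, all determined by $T_j$. Initially $\ell_i=0$, $b_i=1$, and $\alpha_i$ is the law of $a_i$.

Let $\kappa_i$ be the largest power of two not exceeding $1+\lfloor\log_2(\ell_i+1)\rfloor$. For a constant $A\ge1$ fixed later, set
$$K_i=2^{5+\kappa_i/4},\qquad\Lambda_i=A\lambda_j\sqrt{\kappa_i},\qquad h_i=(\ell_i+1)^{-2}.$$
Writing $\delta_b$ for a point mass, define
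$$\psi_i(f)=\max\Big\{\sum_a\mu(a)f(i,a)\ \Big|\ \mu\text{ a distribution with }\mu\le K_i\alpha_i+\delta_{b_i}\Big\}.$$
Then $f(i,b_i)\le\psi_i(f)\le\phi_i$. Jensen's inequality also gives, for any array $g$,
$$(\psi_i(f)-\psi_i(g))^2\le K_i\sum_a(\alpha_i+\delta_{b_i})(a)\,(f(i,a)-g(i,a))^2. \tag{7}$$

Let $\nu_\tau$ be the measure that places $(\alpha_i+\delta_{b_i})/n$ on each bag of age zero at the start of round $\tau$. For a dyadic interval $B$ of $2^s$ nonnegative integers, let $\nu_B=\sum_{\tau\in B}\nu_\tau$. Call $B$ *live* in round $j$ if it contains some $\tau$ with $2^s\le j-\tau+1<2^{s+1}$. A live interval satisfies $\max B\le j$, and at most two intervals of each length are live.

Round $j$ has four steps, each of cost at most $N_j$.

1. For each live $B$ of length $2^s$, make the observation of Lemma 3 for $(T_{\max B},\nu_B)$ with budget $2^{-4-s/4}N_j$. By (O1), the total cost is at most $N_j$. Call the resulting transcript $T_j^+$.
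2. Apply Lemma 4 to $T_j^+$ and $\psi,\Lambda,h$, with budget $N_j$.
3. Let $\pi_i$ be the current posterior of $a_i$. Call $a$ *uncovered* if $4\pi_i(a)>K_i\alpha_i(a)$. Let $R_j$ contain the bags whose uncovered instances have $\pi_i$-mass above $1/4$. *Reset* these bags: their new anchors are the $\pi_i$, their new ages are zero, and their new candidates come from Lemma 5 with budget $N_j$. All other ages increase by one.
4. Make an observation of cost at most $N_j$ whose gain is at least half of the supremum for that budget.

Superscript $j$ denotes values at the start of round $j$, and $\xi^j=\phi-\psi^j$. Let $C_j=R_j\cup\{i:\kappa_i^{j+1}\ne\kappa_i^j\}$, so that $\xi^{j+1}=\xi^j$ outside $C_j$. Define
$$x_j=\|\xi^j\|/\lambda_j,\qquad y_j=\|\psi^j-\mathbb E[\psi^j\mid T_j^+]\|,\qquad p_j=\langle\kappa^j\mathbf 1_{C_j}\rangle,$$
$$z_j=y_j/\lambda_j+\beta_{T_j}(N_j)+\sqrt{p_j}+\sqrt{\langle h^j\rangle}.$$
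Section 7 proves the next two claims, with constants independent of $A$.

**Claim 6.** $\sum_{j=0}^Jz_j\le c\sqrt{JM}$.

**Claim 7.** For every $j\ge0$ there is a random vector $v^{j+1}\ge0$ such that
$$\xi^{j+1}\le v^{j+1}+8\Lambda^{j+1},\qquad\|v^{j+1}\|\le c\lambda_j\big(x_j/\sqrt A+\sqrt A\,z_j\big).$$

For $1\le j<J$ we have $\|\xi^j\|\le\|\xi^{j+1}\|+\|\xi^j\mathbf 1_{C_j}\|$ and $\|\Lambda^j\mathbf 1_{C_j}\|=A\lambda_j\sqrt{p_j}$. Claim 7 therefore gives
$$x_j\le\tfrac12x_{j+1}+cx_{j-1}/\sqrt A+cA(z_{j-1}+z_j).$$
At the endpoints, $x_0\le2\sqrt M$. Since $\kappa^J_i\le cM$, we also have
$$x_J\le cx_{J-1}/\sqrt A+cA\big(z_{J-1}+\sqrt M\big).$$
Fix $A$ so that $c/\sqrt A\le1/4$. Summing these inequalities and using Claim 6 yields
$$\sum_{j=0}^J(x_j+z_j)\le c\sqrt{JM}. \tag{8}$$

It remains to chain. Let $\bar\phi^j=\mathbb E[\phi\mid T_j^+]$ and $\bar\phi^{-1}=\mathbb E\phi$. Then $\|\phi-\bar\phi^{-1}\|\le1$, and for $j\ge0$,
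$$\|\phi-\bar\phi^j\|\le\|\xi^j\|+y_j\le\lambda_j(x_j+z_j).$$
Pinsker's inequality and the independence of the signs give
$$\|\mathbb E[\sigma\mid T_j^+]\|^2\le\frac2nI(\sigma;T_j^+)\le\frac2n\sum_{l\le j}4N_l\le\frac{12N_j}n.$$
We expand $\phi$ into its martingale increments and apply Cauchy–Schwarz to each:
$$\langle\sigma\phi\rangle\le\sum_{j=0}^J\sqrt{\frac{12N_j}n}\,\|\phi-\bar\phi^{j-1}\|+\|\phi-\bar\phi^J\|\le c\sqrt{\frac dn}\Big(\sqrt M+\sum_{j=0}^J(x_j+z_j)\Big).$$
The last step uses $\lambda_J\le\sqrt{d/n}$. Together with (8), this proves (5) and Theorem 1. $\square$

## 4 Conclusion

For all but very small bags, max pooling multiplies the bound $\sqrt{d/n}$ by $\Theta(\sqrt{L\ln q})$ in the worst case, and no learning algorithm avoids this loss. The upper bound shares the $\ln q$ nats of a witness among $L$ scales. The lower bound shows that pooling can make scales contribute simultaneously even when they cannot do so on fixed instances. We leave open whether Theorem 2 holds with $\gamma=0$.

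## 5 Rademacher Bounds

### 5.1 Observing Values

*Proof of Lemma 3.* Let $X=(\sqrt{\nu(z)}f(z))_z$. Given $T$, this vector lies in a known finite set $\mathcal X$. For a standard Gaussian vector $G$, define
$$Y_s=sX+G,\qquad m(s)=\mathbb E\|X-\mathbb E[X\mid T,Y_s]\|_2^2,\qquad I(s)=I(f;Y_s\mid T).$$
The function $m$ is nonincreasing. The I-MMSE identity [GSV05], applied given $T$, states that $I(s)=\int_0^su\,m(u)\,du$. In particular, $I(s)\ge s^2m(s)/2$.

Let $\hat x_s\in\mathcal X$ minimize $\|Y_s-sx\|_2$. It attains the maximum in
$$F(s)=\max_{x\in\mathcal X}\Big(G\cdot(x-X)-\frac s2\|x-X\|_2^2\Big).$$
The function $F$ is nonnegative and piecewise linear, with derivative $-\frac12\|\hat x_s-X\|_2^2$ almost everywhere. The conditional mean has no larger mean squared error than $\hat x_s$. Hence, by (4),
$$\int_0^\infty m(s)\,ds\le2\,\mathbb EF(0)\le2\sqrt{d\,\mathbb E|\nu|}.$$

If $N<I(\infty)=H(X\mid T)$, take $W_N=Y_s$ with $I(s)=N$. Otherwise take $W_N=X$, which gives $D(N)=0$. Since $D$ is nonincreasing,
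$$\sum_{j\ge0}\sqrt{4^jN}\,D(4^jN)\le\int_0^\infty\frac{D(u)}{\sqrt u}\,du=\int_{m(s)>0}\frac{s\,m(s)^{3/2}}{\sqrt{I(s)}}\,ds\le\sqrt2\int_0^\infty m(s)\,ds.$$
The lemma follows because $2\sqrt2\le3$. $\square$

### 5.2 Observing Witnesses

*Proof of Lemma 4.* We may assume $0<\chi<\infty$. For an observation $V$, let $\bar f^V=\mathbb E[f\mid T,V]$ and
$$\Phi(V)=\frac1n\sum_i\mathbb E\big[w_i\,\bar f^V(i,a_i)\big].$$
Thus $\Phi(f)=\langle w\phi\rangle$. We first show how to replace $V$ by a cheaper observation while losing little in $\Phi$.

For $k\ge1$, put $P_i(a,k)=\Pr[a_i=a,\ k_i=k\mid T,V]$. Given $t>0$, generate from $(T,V)$ alone a Poisson process $U$ on triples $(i,a,k)$ with intensity $\frac tnP_i(a,k)$.

**The error.** Define linear functionals
$$\hat S(g)=\frac1t\sum_{(i,a,k)\in U}k\Lambda_i\,g(i,a),\qquad S(g)=\mathbb E[\hat S(g)\mid T,V].$$
Since $U$ and $f$ are independent given $(T,V)$,
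$$\Phi(V)=\mathbb E\hat S(f)=\mathbb E\hat S(\bar f^U),\qquad\Phi(U)=\mathbb ES(\bar f^U).$$
As $\bar f^U$ lies in the convex hull of $\mathcal F$, the difference is at most $\mathbb E\sup_{g\in\mathcal F}(\hat S-S)(g)$. By Jensen's inequality, replacing $S$ with a conditionally independent copy of $\hat S$ can only increase this. The difference of the two copies is a sum over a Poisson process of twice the intensity, with independent uniform signs. The sign version of (4) gives
$$\Phi(V)-\Phi(U)\le\frac2t\sqrt{d\cdot2t\|w\|^2}\le3\|w\|\sqrt{d/t}. \tag{9}$$

**The cost.** Let $\pi_i$ and $\pi_i^V$ be the posteriors of $a_i$ given $T$ and $(T,V)$, and let $Q_i(a,k)=h_i2^{-k}\pi_i(a)$. Mutual information is at most the expected divergence from any reference law determined by $T$. Using the Poisson process of intensity $\frac tnQ_i$ as the reference,
$$I(f;U\mid T)\le I(V;U\mid T)\le\frac tn\sum_i\mathbb E\sum_{a,k}\Big(P_i\ln\frac{P_i}{Q_i}-P_i+Q_i\Big).$$
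We have $\sum_kP_i(a,k)\le\pi_i^V(a)$, and $x\ln x\le2(x\ln x-x+1)$ for $x\ge e^2$. Splitting according to whether $\pi_i^V(a)/\pi_i(a)\ge e^2$ gives
$$\sum_{a,k}P_i(a,k)\ln\frac{P_i(a,k)}{\pi_i(a)}\le2\sum_{a,k}P_i(a,k)+2\,\mathrm{KL}(\pi_i^V\|\pi_i).$$
Since $\sum_{a,k}Q_i=h_i$ and $1+k\ln2\le2k$, it follows that
$$I(f;U\mid T)\le t\big(2\,\mathrm{gain}(V)+\chi\big). \tag{10}$$

**Repeated sampling.** Choose $l^*\ge0$ with $4^{l^*}N\ge H(f)$, and set $V_{l^*}=f$. For $l=l^*-1,\dots,0$, obtain $V_l$ from $V_{l+1}$ as above, with
$$t_l=\frac{4^lN}{2\Gamma_T(4^{l+1}N)+\chi}.$$
By (10) and downward induction, $V_l$ has cost at most $4^lN$. We reveal only $U=V_0$. Summing (9),
$$\langle w\phi\rangle-\Phi(U)\le6\|w\|\sqrt{d/N}\,\big(\sqrt\chi+\beta_T(N)\big).$$
The left side is the average expectation of $w_i(\phi_i-f'(i,a_i))$, and
$$\phi_i-f'(i,a_i)=(\xi_i-\xi_i')+(\psi_i-\psi_i')+r_i'(a_i).$$
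By exchangeability, $\langle w(\xi-\xi')\rangle=\frac12\langle(w-w')(\xi-\xi')\rangle$. By Cauchy–Schwarz, $|\langle w(\psi-\psi')\rangle|\le\sqrt2\|w\|y$. The left side is therefore at least $\frac12\langle\Delta\rangle-\sqrt2\|w\|y$, which proves the lemma. $\square$

## 6 Finding Candidates

*Proof of Lemma 5.* Assume $p>0$, and let $\theta(N)=\sqrt{d/N}(\sqrt p+\beta_T(N))$. Let $\varepsilon(N)\le2$ be the infimum of $\|r(b)\mathbf 1_R\|$ over all choices of cost at most $N$. We prove
$$\varepsilon(4N)\le\varepsilon(N)/4+c\,\theta(N). \tag{11}$$
Since $\theta(4^{-l}N)\le2^l\theta(N)$, iterating (11) gives the lemma.

Start with an observation of cost at most $N$ and candidates $b$ of error $\varepsilon$. There is nothing to prove if $\varepsilon=0$. Otherwise we make three further observations, each of cost at most $N$.

First, apply Lemma 3 with mass $1/n$ on each $(i,b_i)$, $i\in R$. This estimates $\psi_i=f(i,b_i)$ on $R$ with error $y\le3\theta(N)$.

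Second, apply Lemma 4 with $h=\mathbf 1_R$ and $\Lambda_i=\varepsilon/(32\sqrt p)$. Here $\|w\|\le\varepsilon$, and Cauchy–Schwarz gives $\chi=p+2\langle k\rangle\le65p$. By (O2), $\langle\Delta\rangle\le c\varepsilon\theta(N)$. Add the posterior copy $f'$ to the transcript, which costs nothing, and let $a_i'$ be its witnesses.

Consider $i\in R$ with $\xi_i\ge4\Lambda_i$. If $\xi_i'\le\xi_i/2$, then (6) applies. Otherwise $w_i'\ge\xi_i/4$. Thus, for every $i\in R$,
$$\min\{\xi_i,r_i(a_i')\}^2\le16\Lambda_i^2+8(w_i-w_i')(\xi_i-\xi_i')+4w_i'r_i(a_i').$$
By exchangeability of $f$ and $f'$,
$$\|\min\{\xi,r(a')\}\mathbf 1_R\|\le\varepsilon/8+\sqrt{8\langle\Delta\rangle}\le\varepsilon/4+c\,\theta(N).$$

Third, apply Lemma 3 to the instances $(i,a_i')$, $i\in R$. In each bag, choose whichever of $b_i$ and $a_i'$ has the larger posterior mean value. This choice falls short of the better one by at most the sum of the two estimation errors, whose norm is at most $6\theta(N)$. This proves (11). $\square$

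## 7 Analyzing the Rounds

*Proof of Claim 6.* We bound the sums of the terms of $z_j$ in turn.

**Resets.** Suppose $i\in R_j$, and let $\pi_i$ be the posterior in step 3. The negative terms of a KL divergence sum to at least $-1/e$. Hence
$$\mathrm{KL}(\pi_i\|\alpha_i^j)\ge\tfrac14\ln(K_i^j/4)-1/e\ge\kappa_i^j/24.$$
Conditioning on the transcript that defines $\pi_i$ gives
$$\mathbb E\big[\ln\alpha_i^{j+1}(a_i)-\ln\alpha_i^j(a_i)\big]=\mathbb E\big[\mathbf 1_{i\in R_j}\mathrm{KL}(\pi_i\|\alpha_i^j)\big].$$
The left sides telescope to at most $H(a_i)\le M$. Therefore
$$\sum_j\langle\kappa^j\mathbf 1_{R_j}\rangle\le24M,\qquad\sum_\tau\mathbb E|\nu_\tau|\le cM. \tag{12}$$

Between consecutive resets of a bag, its values of $h_i$ sum to at most $2$. Its value of $\kappa_i$ changes only by doubling, so the values at these changes sum to at most the value at the next reset. The period after its last reset up to round $J$ contributes at most $2(1+\log_2(J+1))\le cM$. Thus (12) gives
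$$\sum_{j\le J}\big(p_j+\langle h^j\rangle\big)\le cM.$$
By Cauchy–Schwarz, the corresponding square roots sum to at most $c\sqrt{JM}$.

**Gains.** Let $u_j=\frac1n\sum_iI(a_i;T_j)$, which is nondecreasing and at most $M$. For $j\le j'$, any observation of cost at most $N_{j'}$ at $T_j$ is still affordable in step 4 of round $j'$, by (O1). Hence $\Gamma_{T_j}(N_{j'})\le2(u_{j'+1}-u_j)$, and
$$\sum_{j\le J}\beta_{T_j}(N_j)\le\sum_{l\ge0}2^{-l}\sum_{j\le J}\sqrt{2(u_{j+l+2}-u_j)}\le\sum_{l\ge0}2^{-l}\sqrt{2(J+1)(l+2)M}\le c\sqrt{JM}.$$

**Estimation errors.** Consider a bag with $2^s\le\ell_i^j+1<2^{s+1}$. It last had age zero in a round belonging to a live interval of length $2^s$, and $K_i^j\le2^{6+s/4}$. Let $D_B$ be the error in Lemma 3 for $\nu_B$. Applying (7) with $g=\mathbb E[f\mid T_j^+]$ gives
$$y_j\le\sum_{s\ge0}\ \sum_{\substack{B\text{ live}\\|B|=2^s}}2^{3+s/8}D_B(2^{-4-s/4}N_j).$$
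We divide by $\lambda_j$, sum over $j\le J$, and apply Lemma 3 to each $B$. Cauchy–Schwarz and (12) then give
$$\sum_{j\le J}\frac{y_j}{\lambda_j}\le c\sum_{s\ge0}2^{s/4}\sum_{\substack{B\subseteq[0,J]\\|B|=2^s}}\sqrt{\mathbb E|\nu_B|}\le c\sum_{s\ge0}2^{s/4}\sqrt{2^{-s}JM}\le c\sqrt{JM}.\qquad\square$$

*Proof of Claim 7.* We omit the superscript $j$. Since $\ln(1/h_i)\le3\kappa_i$,
$$\mathbf 1_{k_i\ge1}(\ln(1/h_i)+2k_i)\le5\kappa_ik_i^2\le\frac{5\xi_i^2}{A^2\lambda_j^2}.$$
In step 2 we therefore have $\chi\le\langle h\rangle+5x_j^2/A^2$ and $\|w\|\le\lambda_jx_j$. Lemma 4 and (O2) give
$$\langle\Delta\rangle\le c\lambda_j^2x_j(x_j/A+z_j). \tag{13}$$

Condition on the transcript after step 2, and fix $i\notin R_j$. We claim that, under this conditioning,
$$\mathbb E\big[\xi_i^2\mathbf 1_{\xi_i\ge4\Lambda_i}\big]\le80\,\mathbb E\Delta_i. \tag{14}$$
Let $\mu$ be a median of $\xi_i$. The copy satisfies $\xi_i'\le\mu$ with probability at least $1/2$. By (6), the contribution of $\xi_i\ge\max\{4\Lambda_i,2\mu\}$ is at most $16\,\mathbb E\Delta_i$. This proves (14) if $\mu\le2\Lambda_i$.

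Otherwise the remaining contribution is at most $4\mu^2$. Let $E$ be the event that $\xi_i\ge\mu$ and $a_i$ is covered. Since the bag is not reset, $\Pr[E]\ge1/4$. The law of $a_i$ given $E$ is at most $4\pi_i$ and is supported on covered instances, so it is at most $K_i\alpha_i$. It is thus feasible in the definition of $\psi_i(f')$, which gives
$$\mathbb E[r_i'(a_i)\mid E,f']\ge\xi_i'.$$
On $E$ we have $w_i\ge\mu/2$, and also $\mathbb E\xi_i'\ge\mu/2$. Hence $\mathbb E\Delta_i\ge\mu^2/16$, proving (14).

Define $v_i^{j+1}=\xi_i\mathbf 1_{\xi_i\ge4\Lambda_i}$ for $i\notin R_j$, and $v_i^{j+1}=r_i(b_i^{j+1})$ for $i\in R_j$. Outside $R_j$, the value of $\kappa_i$ cannot decrease, so $\xi_i^{j+1}\le\xi_i$ and $\Lambda_i\le2\Lambda_i^{j+1}$. Inside $R_j$, we have $\xi_i^{j+1}\le v_i^{j+1}$. This proves the first assertion.

Finally, (13), (14), Lemma 5 and (O2) give
$$\|v^{j+1}\|^2\le c\lambda_j^2\big(x_j^2/A+x_jz_j+z_j^2\big),$$
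which implies the second. $\square$

## 8 The Lower Bound

Notation in this section is independent of Sections 3–7, apart from $d,q,n,L$.

### 8.1 The Hypothesis Set

Fix integers $J,b\ge1$ and $\omega\ge2$. For each *level* $j\in\{J+1,\dots,2J\}$, let $X_j$ be a set of $d4^j$ *nodes*, with these sets disjoint. A *state* $s$ assigns a string $s(x)\in\{0,1\}^b$ to every node. Write $s_{\le j}$ for its restriction to levels at most $j$.

Let $\eta_0=(4J)^{-(1+1/\omega)/2}$. Set $\eta_{k+1}=\eta_k^{1/\omega}$ as long as this is below $1/2$. At the first index $K$ where it is not, set $\eta_K=1$. Then $\eta_k\le\eta_{k+1}/2$ and $2^{K-1}\le\log_2(1/\eta_0)$. For $k<K$, define
$$\epsilon_k=\eta_k^2/2,\qquad Q_k=\big\lceil e2^{b\eta_k}/\epsilon_k\big\rceil,\qquad t_k=\lceil3\log_2(1/\eta_k)\rceil.$$

By the Chernoff bound, a uniform word in $[Q_k]^{X_j}$ agrees with a fixed word in at least $\epsilon_k|X_j|$ positions with probability at most $2^{-b\eta_k\epsilon_k|X_j|}$. There are at most
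$$2^{(4/3)b4^{-t_k}|X_j|}\le2^{b\eta_k\epsilon_k|X_j|}$$
prefixes $s_{\le j-t_k}$. We can therefore greedily assign them codewords $E_{j,k}(s_{\le j-t_k})\in[Q_k]^{X_j}$ such that any two agree in at most $\epsilon_k|X_j|$ positions.

The *certificate* of $x\in X_j$ is
$$C_s(x)=\big(s(x),\,(E_{j,k}(s_{\le j-t_k})_x)_{k<K}\big)\in\mathcal A:=\{0,1\}^b\times\prod_{k<K}[Q_k].$$
Using $\sum_{k<K}\eta_k\le1$ and $Q_k\le11\cdot2^{b\eta_k}\eta_k^{-2}$, we get
$$|\mathcal A|\le4^b\,11^K\eta_0^{-2(1+2/\omega)}\le c_\omega4^bJ^{1+5/\omega}. \tag{15}$$
Instances are triples $(x,u,a)$ with $x$ a node, $u\in[b]$ and $a\in\mathcal A$. For $x\in X_j$, define
$$f_s(x,u,a)=2^{-j}s(x)_u\,\mathbf 1_{a=C_s(x)}.$$
The bag $(x,u)$ contains $(x,u,a)$ for all $a\in\mathcal A$. Its pooled value is $2^{-j}s(x)_u$.

**Lemma 8.** The class $\{f_s\}$ has complexity at most $C_\omega^2d$, where $C_\omega\ge1$ depends only on $\omega$.

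*Proof.* Fix $m$ instances. Let $\mu(x,a)$ count those with node $x$ and last coordinate $a$, and let $\mu_j$ count those at level $j$. We ignore levels with $\mu_j=0$.

Let $G(x,a)$ be the sum of the signs of the chosen instances $(x,u,a)$ for which bit $u$ of the first component of $a$ is one. This variable is subgaussian with variance proxy $\mu(x,a)$. The signed sum of $f_s$ equals $\sum_jY_j(s)$, where
$$Y_j(s)=2^{-j}\sum_{x\in X_j}G(x,C_s(x))$$
depends only on $s_{\le j}$. Define
$$\rho_j(s)=\frac{\sum_{x\in X_j}\sqrt{\mu(x,C_s(x))}}{\sqrt{|X_j|\mu_j}}\in[0,1].$$

**Small $\rho_j$ gives a small contribution.** Let $Z_j(\eta)$ be the maximum of zero and the values $Y_j(s)$ with $\rho_j(s)\le\eta$. For $\tau>0$,
$$Z_j(\eta)\le\tau\eta\sqrt{d\mu_j}+2^{-j}\sum_{x\in X_j}\max_a\big(G(x,a)-\tau\sqrt{\mu(x,a)}\big)_+.$$
Each positive part has second moment at most $2\mu(x,a)e^{-\tau^2/2}$. Bound each squared maximum by the sum of squares, and take $\tau=2\sqrt{\ln(e/\eta)}$. The inequalities of Minkowski and Cauchy–Schwarz give
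$$\big(\mathbb EZ_j(\eta)^2\big)^{1/2}\le3\eta\sqrt{d\mu_j\ln(e/\eta)}.$$
Consequently, with $W$ ranging over sets of levels,
$$\mathbb E\max_{|W|\le t}\sum_{j\in W}Z_j(\eta)\le3\eta\sqrt{t\,dm\ln(e/\eta)}. \tag{16}$$

**Large $\rho_j$ leaves few prefixes.** Suppose $P$ states have distinct prefixes $s_{\le j-t_k}$ and all satisfy $\rho_j(s)>\eta_k$. Let $N(x,a)$ count those with $C_s(x)=a$. The code guarantees
$$\sum_{x\in X_j,\,a}N(x,a)^2\le|X_j|(P+\epsilon_kP^2).$$
Summing their values of $\rho_j$ and applying Cauchy–Schwarz gives $P^2\eta_k^2\le P+\epsilon_kP^2$. Hence $P\le2/\eta_k^2$.

Let $\mathcal L_l$ contain all prefixes $s_{\le l}$ of states for which some $j$ and $k<K$ satisfy $\rho_j(s)>\eta_k$ and $l\le j-t_k$. Then $|\mathcal L_l|\le2JK/\eta_0^2\le cJ^4$. The subgaussian maximal inequality, with empty maxima read as zero, gives
$$\sum_l\mathbb E\max_{\mathcal L_l}|Y_l|\le\sum_{l>J}2^{-l}\sqrt{2m\ln(cJ^4)}\le c\sqrt m. \tag{17}$$

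**Combining the bounds.** Fix $s$ and $k<K$. Among the levels with $\eta_k<\rho_j(s)\le\eta_{k+1}$, all but at most $t_k$ lie at least $t_k$ below the highest one. Those are covered by (17). We apply (16) to the others, and also to the levels with $\rho_j(s)\le\eta_0$. This gives
$$\mathbb E\max_s\sum_jY_j(s)\le c\sqrt{dm}\Big(1+\eta_0\sqrt{J\ln(e/\eta_0)}+\sum_{k<K}\eta_{k+1}\sqrt{t_k\ln(e/\eta_{k+1})}\Big).$$
By the choice of $\eta_0$, the middle term is bounded in terms of $\omega$. For the last term, $t_k\le c\omega\ln(e/\eta_{k+1})$, including for $k=K-1$. Since the thresholds at least double, the sum is at most $c\sqrt\omega$. $\square$

### 8.2 Proof of Theorem 2

Let
$$\omega=\lceil10/\gamma\rceil,\qquad b=\Big\lfloor\frac\gamma8\log_2q\Big\rfloor,\qquad J=\max\big\{1,\lfloor\min\{q^{1-\gamma},L/4\}\rfloor\big\}.$$
If $q$ exceeds a constant depending on $\gamma$, then $b\ge1$, and (15) gives $|\mathcal A|\le c_\omega q^{1-\gamma/4}\le q$. We pad the bags to size $q$ by repeating instances, and take $\mathcal F=\{f_s/C_\omega\}$.

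For the remaining bounded values of $q$, take $J=b=1$ and omit the certificates, so that each bag repeats one instance. This class also has complexity at most $d$, since its expected signed sum is at most $\frac14\sum_{x\in X_2}\sqrt{\mu(x)}\le\sqrt{dm}$, where $\mu(x)$ counts the chosen copies of $x$.

In both cases,
$$Jb\ge c_\gamma\min\{q^{1-\gamma},L\ln q\},\qquad Jbd\,16^J\le16n. \tag{18}$$
For $J>1$, the second inequality follows from $J16^J\le e^{4J}\le e^L$ and $b\le\ln q$.

Give each bag at level $j$ probability $p_j=1/(Jbd4^j)$. Put
$$v_j=2^{-j}/C_\omega,\qquad\tau_j=\frac1{16\sqrt{np_j}}.$$
By (18), $\tau_j\le1/4$. Under state $s$, the bag $(x,u)$ has label $v_js(x)_u$ with probability $(1+\tau_j)/2$, and label $v_j(1-s(x)_u)$ otherwise.

Clipping a prediction $\hat y$ to $[0,v_j]$ cannot increase its loss. After clipping, its excess absolute loss on this bag is exactly $\tau_j|\hat y-v_js(x)_u|$. In particular, the pooled version of $f_s/C_\omega$ is optimal among all predictors.

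Choose $s$ uniformly. Flipping one bit at level $j$ changes the law of the sample by KL divergence at most $3np_j\tau_j^2\le1/2$, and hence by total variation at most $1/2$. Averaging over that bit, every algorithm satisfies $\mathbb E|\hat y-v_js(x)_u|\ge v_j/4$. Each level has probability $1/J$, so the expected excess loss, averaged over $s$, is at least
$$\sum_{j=J+1}^{2J}\frac1J\cdot\frac{\tau_jv_j}4=\frac1{64C_\omega}\sqrt{\frac{Jbd}n}.$$
Some state attains at least this value, and (18) completes the proof. $\square$
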